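# Exponentially many robust firing patterns in large networks of Theta neurons with weak, slow adaptive coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive coupling promotes multi-stability. We determine how much multi-stability it gives to $N$ all-to-all coupled Theta neurons when the adaptivity $a$ is small and the adaptation rate satisfies $\varepsilon\le a^5$. The excitabilities sample, with accuracy $a^3$, a bounded and compactly supported density $g$ that is continuous at the firing threshold. The adaptation rule may be any smooth function of the two phases, or a spike-timing rule with smooth pulses and a finite window. We count robust firing patterns, that is, divisions into regularly spiking and silent neurons that persist forever under small external currents. For fixed bounded weights, however they are chosen, there are at most polynomially many in $N$. For adaptive weights we find an explicit constant $D\ge0$ such that, if $g(0)D>0$, there are $2^{(g(0)D+o(1))a^2N}$ as $a\to0$. For the cosine rule with $g(0)>0$, the constant $D$ is positive for three quarters of all adaptation shifts. The proof reduces the network to one scalar equation per neuron, with errors uniform in $N$ and in time, for solutions in which no silent neuron lingers at positive potential.

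> Two neurons joined by an adaptive synapse can support several stable rhythms. It is much less clear what adaptation does in a large network, where every single synapse is negligible and the number of variables grows like the square of the number of neurons. We show that, under weak and slow adaptation, the synapses arriving at a neuron act together as a feedback of that neuron onto itself. Neurons near the firing threshold are so sensitive that an arbitrarily weak feedback of the right sign turns each of them into a switch. The switches can be set independently, and the fluctuations of the finite network never flip them. The network then holds a number of bits proportional to its size. With fixed bounded synapses, and the same demands on robustness, it holds only logarithmically many.

## I. INTRODUCTION

In a co-evolutionary network, the states of the nodes and the strengths of the links influence each other [1]. Neural tissue is the standard example. Its simplest models combine phase equations with a rule that adapts each link to the phases at its two ends [2]. For excitable nodes the natural phase equation is the Theta neuron [3], and large populations of Theta neurons with uniform, fixed coupling have exact low-dimensional descriptions [4,5].

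Pairwise adaptation destroys this uniformity. Continuum limits of adaptive networks have been established on finite time intervals [6], but they do not determine the long-term behavior. Tractable models have been obtained by replacing the weights with their mean, for Kuramoto oscillators [7] and Theta neurons [8], or with their row averages, for Kuramoto oscillators [9]. These replacements are approximations whose quality is assessed by simulation.

Augustsson and Martens [10] studied two adaptively coupled Theta neurons and asked which dynamics are genuinely due to adaptation. They found numerically that the transition from quiescence to spiking opens into a thin region of bi-stability. They left large networks as an open challenge, noting the lack of both a self-consistency equation and a suitable dimensional reduction.

Here we solve this problem for weak and slow adaptation. A thin region of bi-stability matters little for two neurons. In a heterogeneous population, however, it contains a fixed fraction of all neurons. The difficulty is that this region has width of order $a^2$, whereas the inputs may fluctuate by order $a$. Such fluctuations cannot be excluded in a finite network, whose spiking neurons may align by chance. We show that they are too rare to matter, whatever the initial phases of the spiking neurons.

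Sec. II introduces the model. Sec. III shows that non-adaptive networks have polynomially many robust firing patterns (Theorem 1). Sec. IV gives the reduction of the adaptive network (Theorem 2) and the exponential growth rate of its number of patterns, to leading order in $a$ (Theorem 3). Sec. V discusses the results. The underlying estimates are proved in the appendices.

## II. MODEL

### A. Network of Theta neurons

The phases $\theta_k\in\mathbb T=\mathbb R/2\pi\mathbb Z$, $k\in[N]$, obey

$$\dot\theta_k=f(\theta_k,\iota_k),\qquad f(\theta,\iota)=1-\cos\theta+(1+\cos\theta)\iota,\tag{1}$$

$$\iota_k=\eta_k+I_k+J_k(t),\qquad I_k=\frac1{N-1}\sum_{l\ne k}\kappa_{kl}P(\theta_l).\tag{2}$$

Here $\eta_k$ is the excitability, $P\in C^2(\mathbb T)$ is the pulse, and $J_k$ is a measurable external current. We put $\kappa_{kk}=0$.

The *potential* $v=\tan(\theta/2)$ satisfies $\dot v=v^2+\iota$. A neuron *fires* when $\theta=\pi$, and $v$ then passes from $+\infty$ to $-\infty$. We regard functions of $\theta$ also as functions of $v$.

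Under a constant input $\iota$, a neuron spikes periodically if $\iota>0$ and has the rest state $v=-\sqrt{-\iota}$ otherwise. The corresponding time average of a function $G$ is

$$\langle G\rangle_\iota=\begin{cases}\dfrac{\sqrt\iota}{\pi}\displaystyle\int_{\mathbb R}\frac{G\,dv}{v^2+\iota},&\iota>0,\\[2mm] G\big|_{v=-\sqrt{-\iota}},&\iota\le0.\end{cases}\tag{3}$$

We write $x_\pm=\max(\pm x,0)$ and $\mathbb E_l[x_l]=N^{-1}\sum_lx_l$.

### B. Co-evolutionary network model

For $k\ne l$ the weights obey

$$\varepsilon^{-1}\dot\kappa_{kl}=a\mathcal F_{kl}-\kappa_{kl},\qquad \mathcal F_{kl}(t)=\int\Phi_j\big(\theta_k(t-s_j)\big)\,\Psi_j\big(\theta_l(t-s_j')\big)\,\mu(dj),\tag{4}$$

with adaptivity $a>0$. The positive measure $\mu$ has finite mass $A>0$. The real functions $\Phi_j,\Psi_j\in C^2(\mathbb T)$ and their first two derivatives are bounded by $1$. The delays lie in a fixed interval $[0,s_0]$, and everything depends measurably on $j$. If there are delays, an initial state includes a history of the phases.

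By Fourier expansion, (4) includes every smooth rule $\mathcal F_{kl}=F(\theta_k,\theta_l)$. An example is the rule of Ref. [10] with zero baseline,

$$\mathcal F_{kl}=\cos(\theta_k-\theta_l+\beta).\tag{5}$$

It also includes spike-timing rules with an integrable window $W$,

$$\mathcal F_{kl}(t)=\int_0^{s_0}\Big[W(s)P(\theta_k(t))P(\theta_l(t-s))+W(-s)P(\theta_k(t-s))P(\theta_l(t))\Big]ds.\tag{6}$$

### C. Firing patterns and standing assumptions

**Definition.** A set $\mathcal S\subset[N]$ is a *$(\rho,T)$-robust pattern* if there is an initial state with the following property. For all currents with $|J_k(t)|\le\rho$, each neuron in $\mathcal S$ fires in every interval $[t,t+T]$, $t\ge0$, and no other neuron ever fires.

For the adaptive network we fix $P$, the rule (4), and a bounded probability density $g$ on $[-\eta_{\max},\eta_{\max}]$ that is continuous at $0$. We assume:

**(H)** We have $0<\varepsilon\le a^5$ and $|\eta_k|\le\eta_{\max}$, and for every interval $U$,

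$$\Big|\frac1N\#\{k:\eta_k\in U\}-\int_Ug\Big|\le a^3.\tag{7}$$

Condition (7) forces $N\ge a^{-3}$. It holds for the midpoint quantiles of $g$ whenever $N\ge a^{-3}$. For independent samples it holds with probability tending to one as $N\to\infty$.

Except in Sec. III, we set

$$\rho=a^3,\qquad T=a^{-2},$$

assume $|J_k|\le\rho$, and call an interval of length $T$ a *window*. Constants $C,c>0$ and the symbol $O(\cdot)$ depend only on $P$, $g$, $\eta_{\max}$ and the rule, unless a subscript indicates otherwise. The symbol $o(\cdot)$ refers to $a\to0$ with auxiliary parameters fixed. It is uniform in $N$, $\varepsilon$, the excitabilities, the currents, the solution, the neuron and time.

## III. ANALYSIS FOR NON-ADAPTIVE COUPLING

We first let the weights be constant in time but otherwise arbitrary.

**Theorem 1.** *Fix $P$ and positive numbers $\rho,T,\eta_{\max},\kappa_{\max}$. There is a constant $C$ such that every network (1)–(2) with $N\ge2$, $|\eta_k|\le\eta_{\max}$ and constant weights $|\kappa_{kl}|\le\kappa_{\max}$ has at most $N^C$ patterns that are $(\rho,T)$-robust.*

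*Proof.* By enlarging $C$ we may assume that $N$ is large. We first classify the possible inputs, using a perceptron argument of the kind used by Zhang [11].

Give $\mathbb R^N$ the scalar product $(x,x')=(N-1)^{-1}\sum_lx_lx_l'$. Then $I_k=(\kappa_k,x)$, where $\kappa_k$ is the $k$th row of weights and $x_l=P(\theta_l)$. These vectors have norm at most some $B$ independent of $N$.

Put $\delta=\rho/8$ and start from $x'=0$. As long as $|(\kappa_k,x-x')|>\delta$ for some $k$, add $\pm\delta B^{-2}\kappa_k$ to $x'$, with the sign of this product. Each step lowers $|x-x'|^2$ by at least $\delta^2/B^2$, so there are at most $n=B^4/\delta^2$ steps. The final $x'$ takes at most $(2N+1)^n$ values. Two vectors with the same final $x'$ produce inputs that differ by at most $\rho/4$.

For $J=0$ the inputs are Lipschitz in time, uniformly in $N$. Record $x'$ on a sufficiently fine fixed grid in $[0,3T]$. This divides the solutions into at most $N^C$ classes, and any two solutions in one class satisfy $|I_k-I_k'|\le\rho/2$ on $[0,3T]$ for all $k$.

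Suppose that robust patterns $\mathcal S$ and $\mathcal S'$ have their unforced solutions in the same class, and that $k\in\mathcal S'\setminus\mathcal S$. In the solution for $\mathcal S$, replace $v_k$ by the solution $v^*$ with the same initial value and input $\eta_k+I_k+\rho/2$. This changes the other inputs by $O(1/N)$, which external currents can cancel. The modified trajectory is therefore a solution with $|J_l|\le\rho$ for all $l$, and $v^*$ never fires.

In the solution for $\mathcal S'$, neuron $k$ fires in $[0,T]$. Just afterwards $v_k'<v^*$, and by comparison $v_k'\le v^*$ up to time $3T$. The neuron cannot fire in $[2T,3T]$, a contradiction. Each class thus contains at most one pattern. ∎

## IV. ANALYSIS FOR ADAPTIVE COUPLING ($a>0$)

### A. Self-consistency and dimensional reduction

If the neurons were uncorrelated and had constant inputs $y_k$, averaging (2) and (4) would give the self-consistency equation

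$$y_k=\eta_k+a\int\langle\Phi_j\rangle_{y_k}\;\mathbb E_l\big[\langle\Psi_j\rangle_{y_l}\langle P\rangle_{y_l}\big]\,\mu(dj).\tag{8}$$

For small $a$ we compute the population average by iteration. The dependence on $y_k$ must be kept, because it has a square-root singularity at $0$. Define, in this order,

$$m_j=\int\langle\Psi_j\rangle_\eta\langle P\rangle_\eta\,g(\eta)\,d\eta,\qquad h=\int m_j\Phi_j\,\mu(dj),\qquad\hat\iota_l=\eta_l+a\langle h\rangle_{\eta_l},$$

$$p_l=\langle P\rangle_{\hat\iota_l},\qquad\hat m_j=\mathbb E_l\big[p_l\langle\Psi_j\rangle_{\hat\iota_l}\big],\qquad\hat h=\int\hat m_j\Phi_j\,\mu(dj).$$

None of these quantities depends on the solution. The averages (3) are equicontinuous in $\iota$ for $G$ in a bounded subset of $C^2$. Hence (7) gives $\sup_j|\hat m_j-m_j|=o(1)$ and $\|\hat h-h\|_{C^2}=o(1)$.

As the slow variable of neuron $k$ we take

$$y_k(t)=\eta_k+\frac1{N-1}\sum_{l\ne k}\kappa_{kl}(t)\,p_l.\tag{9}$$

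Call a solution *regular* if, from some time on, each neuron either fires or has non-positive mean potential in every window. This excludes silent neurons that linger at their unstable fixed point.

**Theorem 2.** *Assume (H). For every regular solution, all $k$ and all sufficiently large $t$,*

$$\frac{y_k(t+T)-y_k(t)}{\varepsilon T}=\eta_k+a\langle\hat h\rangle_{y}-y+o(1)\,a\big(a+\sqrt{|y|}\big),\qquad y=y_k(t).\tag{10}$$

*The number $n_k$ of spikes of neuron $k$ in $[t,t+T]$ satisfies*

$$n_k/T=\sqrt{y_+}/\pi+o(1)\,a.\tag{11}$$

To this accuracy, the $N^2$ equations of the network reduce to $N$ uncoupled scalar equations.

We shall prove a local version of this statement. Put $K=8A\|P\|_\infty+4$, and call the neurons with $|\eta_k|<Ka$ the *core*. Call a solution *admissible* if at time $0$

$$|\kappa_{kl}|\le2Aa\ \text{ for all }k,l,\qquad\theta_k\in[-\pi,0]\ \text{ whenever }\eta_k\le-Ka.\tag{12}$$

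The bound on the weights is forward invariant, and every solution eventually satisfies it. It implies

$$|\iota_k-\eta_k|,\ \ |y_k-\eta_k|,\ \ a|h|,\ \ a|\hat h|\ \le\ Ka/4.$$

Thus $\iota_k<0$ when $\eta_k\le-Ka$, so the second condition in (12) is forward invariant too. Moreover $|\dot y_k|\le C\varepsilon a$, so $y_k$ changes by $O(a^4)$ in a window.

Set $t_0=0$ if $|y_k(0)-\hat\iota_k|\le a^2$ for all neurons outside the core. Otherwise set $t_0=\varepsilon^{-1}\log(1/a)$.

**Proposition 4.** *Assume (H), fix $\gamma\in(0,1)$, and let $a$ be sufficiently small. For an admissible solution there are shifted potentials $\tilde v_k=v_k-a\mathcal H_k$, defined for $t\ge t_0$, such that $|\mathcal H_k|\le C$ and $|\mathcal H_k|$ has mean $o(1)$ on every window. For $t\ge t_0$ the following hold.*

*(i) If $\tilde v_k(t)\le\gamma a/4$, then $\tilde v_k\le\gamma a/2$ and the neuron does not fire after time $t$, for as long as $y_k\le-\gamma^2a^2/2$.*

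*(ii) If $y_k(t)\ge\gamma^2a^2$, the neuron fires in $[t,t+T]$.*

*(iii) If $y_k(t)\ge-\gamma^2a^2$, or if $\tilde v_k\le\gamma a/2$ on $[t,t+T]$, then (10) and (11) hold with $O(\gamma)$ in place of $o(1)$.*

The proof is given in Appendix C.

*Proof of Theorem 2.* In a regular solution each phase visits $[-\pi,0]$ in every late window. After a shift of time the solution is therefore admissible.

Fix $\gamma$ and let $t$ be large. If $y_k(t)\ge-\gamma^2a^2$, part (iii) applies. Otherwise $y_k\le-\gamma^2a^2/2$ on $[t-T,t+2T]$. In $[t-T,t]$, either the neuron fires or $\tilde v_k$ has mean at most $o(a)$. In both cases $\tilde v_k\le\gamma a/4$ at some time in this window. By (i),

$$y_k(t)<-\gamma^2a^2\quad\Longrightarrow\quad\tilde v_k\le\gamma a/2\ \text{ and there is no spike on }(t,t+2T].\tag{13}$$

So (iii) applies again. Since $\gamma$ is arbitrary, the theorem follows. ∎

### B. The number of firing patterns

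Define

$$\alpha_S=\frac1{2\pi}\int_0^\pi\frac{h(\theta)+h(-\theta)-2h(0)}{1-\cos\theta}\,d\theta,\qquad\alpha_Q=h'(0),\qquad D=(\alpha_S)_+^2+(\alpha_Q)_+^2.\tag{14}$$

The number $\alpha_S$ measures the input that a neuron gains by spiking slowly. The number $\alpha_Q$ measures the input that it loses by resting below threshold.

**Theorem 3.** *Assume (H). The number $\mathcal N$ of $(a^3,a^{-2})$-robust patterns of the network (1), (2), (4) satisfies*

$$\log_2(1+\mathcal N)=\big(g(0)D+o(1)\big)\,a^2N\qquad(a\to0).\tag{15}$$

*The same holds if we count only patterns realized by an open set of initial states.*

If $g(0)D>0$, then $\mathcal N$ grows exponentially in $N$ for every sufficiently small fixed $a$. By Theorem 1, no choice of constant bounded weights achieves this with the same $\rho$ and $T$.

*Proof.* Put $\eta_*=-a\hat h(0)$ and rescale by

$$y_k=a^2q_k,\qquad\eta_k=\eta_*+a^2\xi_k.$$

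By (7) and the continuity of $g$ at $0$, a fixed interval of length $\ell$ contains $(g(0)\ell+o(1))a^2N$ of the numbers $\xi_k$.

Neurons outside the core have $|\xi_k|\ge3K/(4a)$. In an admissible solution, those with $\eta_k\ge Ka$ fire in every window, and those with $\eta_k\le-Ka$ do not fire after time $0$.

For core neurons $|y_k|\le Ca$. By Lemma A.1(a), applied to $h$ and to $\hat h-h$, the drift formula of Proposition 4(iii) becomes

$$\frac{q_k(t+T)-q_k(t)}{\varepsilon T}=\xi_k-\Gamma(q_k(t))+O\Big(\gamma\big(1+\sqrt{|q_k(t)|}\big)\Big),\tag{16}$$

where

$$\Gamma(q)=q-2\alpha_S\sqrt{q_+}+2\alpha_Q\sqrt{q_-}.$$

We have

$$\xi_S:=\inf_{q>0}\Gamma(q)=-(\alpha_S)_+^2,\qquad\xi_Q:=\sup_{q<0}\Gamma(q)=(\alpha_Q)_+^2,\qquad\xi_Q-\xi_S=D.$$

*Lower bound.* We may assume $D>0$. Fix $0<\delta<D/4$. Choose $q_S>0>q_Q$ with $\Gamma(q_S)<\xi_S+\delta$ and $\Gamma(q_Q)>\xi_Q-\delta$. Let $\mathcal S$ be any set such that

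$$\xi_k\ge\xi_S+2\delta\ \text{ for }k\in\mathcal S,\qquad\xi_k\le\xi_Q-2\delta\ \text{ for }k\notin\mathcal S.\tag{17}$$

We show that $\mathcal S$ is a robust pattern. Choose $\gamma<\frac12\min(1,q_S,-q_Q)$ so small that the right side of (16), including its error, is

- positive for $k\in\mathcal S$ and $q_k\in[q_S,q_S+\gamma]$;
- negative for $k\notin\mathcal S$ and $q_k\in[q_Q-\gamma,q_Q]$.

Since $D>0$, the number $\bar p=\int|\langle P\rangle_\eta|\,g\,d\eta$ is positive. Also $|h|\le A\bar p$ and $\mathbb E_l|p_l|=\bar p+o(1)$. Initial weights of the form $\kappa_{kl}=c_k\operatorname{sgn}p_l$, with $|c_k|<2Aa$, can therefore give $y_k(0)-\eta_k$ any value of modulus at most $\frac32Aa\bar p$.

Use this freedom to arrange $y_k(0)=\hat\iota_k$ outside the core. Inside the core arrange $q_k(0)=\xi_k\pm a^{-1/2}$, with the plus sign exactly for $k\in\mathcal S$. Take $\theta_k(0)\in(-\pi,-\pi/2)$ for $k\notin\mathcal S$. The other phases and the history are arbitrary.

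For these and all nearby initial states, and for all currents $|J_k|\le\rho$, the solution is admissible with $t_0=0$. We claim that core neurons satisfy, for all $n\ge0$,

$$q_k(nT)\ge q_S\quad(k\in\mathcal S),\qquad q_k(nT)\le q_Q\quad(k\notin\mathcal S).$$

This holds for $n=0$. Suppose it holds up to $n$, and recall that $q_k$ changes by $O(a^2)$ in a window. For $k\notin\mathcal S$ we have $\tilde v_k(0)<0$, so Proposition 4(i) gives $\tilde v_k\le\gamma a/2$ up to time $(n+1)T$. Hence (16) holds at $t=nT$ for every core neuron.

If $q_k(nT)$ is within $\gamma$ of its bound, it moves away from the bound. Otherwise it cannot reach the bound in one window. This proves the claim.

By Proposition 4(i) and (ii), $\mathcal S$ is a robust pattern. Condition (17) leaves the membership of $(g(0)(D-4\delta)+o(1))a^2N$ neurons free. Letting $\delta\to0$ gives the lower bound.

*Robust patterns come from regular solutions.* Let $\mathcal S$ be any robust pattern, and consider its solution with $J=0$. Let $k\notin\mathcal S$ and let $t$ be large. On $[t,t+T+1]$, replace $v_k$ by the solution of

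$$\dot v^*=v^{*2}+\iota_k+\rho/2,\qquad v^*(t)=v_k(t).$$

Keep all other phases and recompute the weights from (4). The input $I_k$ changes by $O(a\varepsilon T)=O(a^4)$, and every other input changes by $O(a/N)=O(a^4)$. The modified trajectory is thus produced by currents bounded by $\rho$. By robustness, $v^*$ does not fire.

A neuron with bounded input that does not fire within one time unit on either side of a given time has $|v|\le C$ at that time. Hence $-C\le v_k\le v^*\le C$ on $[t,t+T]$. The difference $d=v^*-v_k$ satisfies

$$\dot d=(2v_k+d)d+\rho/2.$$

Therefore $d(t+1)\ge c\rho$ and $\frac{d}{dt}\log d\ge2v_k+\sqrt{2\rho}$. Integration gives

$$2\int_t^{t+T}v_k\le C+\log(1/\rho)-\sqrt{2\rho}\,(T-1)<0,$$

because $\sqrt\rho\,T=a^{-1/2}$. The solution is regular.

*Upper bound.* Fix $\gamma$. By the proof of Theorem 2, (16) holds for all core neurons at all late times.

If $k\in\mathcal S$, then (13) shows that $q_k\ge-\gamma^2$ at all late times. On this range the right side of (16) is at most $\xi_k-\xi_S+C\gamma$. Since $q_k$ is bounded, $\xi_k\ge\xi_S-C\gamma$.

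If $k\notin\mathcal S$, then Proposition 4(ii) shows that $q_k\le\gamma^2$ at all late times. On this range the right side of (16) is at least $\xi_k-\xi_Q-C\gamma$. Hence $\xi_k\le\xi_Q+C\gamma$.

Two robust patterns can therefore differ only at neurons with $\xi_k\in[\xi_S-C\gamma,\xi_Q+C\gamma]$. There are $(g(0)(D+2C\gamma)+o(1))a^2N$ such neurons. Letting $\gamma\to0$ completes the proof. ∎

### C. Phase-difference and spike-timing rules

Reversing the sign of the rule reverses the sign of $h$. Unless $\alpha_S=\alpha_Q=0$, at least one of the rules $\pm\mathcal F$ therefore has $D>0$. We now take $P=1-\cos\theta$ and $g(0)>0$.

**The cosine rule.** Equation (3) gives

$$z(\eta):=\langle e^{i\theta}\rangle_\eta=\frac{1-\sqrt\eta}{1+\sqrt\eta},$$

with $\sqrt\eta=i\sqrt{-\eta}$ for $\eta<0$. For the rule (5),

$$h(\theta)=\operatorname{Re}\big(e^{i(\theta+\beta)}M\big),\qquad M=\int\overline{z(\eta)}\,\big(1-\operatorname{Re}z(\eta)\big)\,g(\eta)\,d\eta.$$

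Thus $\alpha_S+i\alpha_Q=-e^{i\beta}M$, and $D$ is the squared distance from $e^{i\beta}M$ to the closed first quadrant.

The quiescent neurons make $\operatorname{Im}M>0$. Hence $D>0$ for three quarters of all shifts $\beta$, and these always include $\beta=\pi$. For $\beta=0$, we have $D>0$ exactly when $\operatorname{Re}M<0$.

For example, let $g$ be uniform on $[-1,1]$. Then $M=5-7\log2+i(5-3\pi/2)$. For $\beta=\pi$, the leading term of (15) is $\frac12|M|^2a^2N\approx0.052\,a^2N$ bits.

**Spike-timing rules.** For the rule (6), put $\overline W=\int_{-s_0}^{s_0}W$. The delays do not enter $h$ or $\hat h$. The reduced equation (10) is therefore the same as for the phase rule $\overline W\,P(\theta_k)P(\theta_l)$, and

$$\alpha_Q=0,\qquad\alpha_S=\overline W\int\langle P\rangle_\eta^2\,g\,d\eta.$$

So $D>0$ exactly when potentiation outweighs depression, that is, when $\overline W>0$.

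## V. DISCUSSION

Theorems 1 and 3 identify an effect that is due to adaptation alone. With constant bounded weights, the inputs of all neurons over a fixed time interval are determined, to any fixed accuracy, by $O(\log N)$ bits. Pairwise adaptation gives each neuron a slow variable of its own. When $g(0)D>0$, a fixed fraction of these variables is bi-stable.

The mechanism has precedents. Clark and Abbott [12] found by dynamical mean-field theory that Hebbian plasticity acts on rate units as a self-coupling and can create many stable fixed points. Cestnik and Martens [9] found oscillators that can either lock or drift in an adaptive Kuramoto model, and analyzed them in a row-averaged approximation. Our variable (9) is a row average weighted by presynaptic activity. Ermentrout [13] analyzed the effect of slow feedback on a square-root firing rate. The role of the integral of the spike-timing window is familiar from Kempter, Gerstner and van Hemmen [14].

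What we add is a reduction that holds in the original finite network uniformly in time, matching upper and lower bounds for the number of patterns, and the separation from all non-adaptive networks with bounded weights.

Our results concern weak and slow adaptation with bounded excitabilities. The exponents in (H) were chosen for convenience, and we make no claim about the particular parameter values simulated in Ref. [10]. When $g(0)D=0$, Theorem 3 gives only the bound $o(a^2N)$ on the number of bits. At larger adaptivity the spiking neurons may synchronize. It remains open whether (8) then still describes the network, and how many patterns survive.

## APPENDIX A: AVERAGES FOR A SINGLE NEURON

We use the corrector method of averaging theory [15], with bounds that remain useful near threshold.

**Lemma A.1.** *Let $\|G\|_{C^2}\le1$ and $0<|\iota|\le\eta_{\max}+1$.*

*(a) We have $|\langle G\rangle_\iota-G(0)|\le C\sqrt{|\iota|}$. As $\iota\to0$,*

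$$\langle h\rangle_\iota=h(0)+2\alpha_S\sqrt{\iota_+}-2\alpha_Q\sqrt{\iota_-}+o\big(\sqrt{|\iota|}\big).$$

*(b) There is a function $H=H_{G,\iota}$, defined on $\mathbb T$ if $\iota>0$ and on $-\infty\le v\le\frac12\sqrt{|\iota|}$ if $\iota<0$, with*

$$\langle H\rangle_\iota=0,\qquad|H|\le C|\iota|^{-1/4},\qquad|\partial_vH|\le C(v^2+|\iota|)^{-1/2}.$$

*Along any solution of $\dot v=v^2+\iota+e(t)$ in this domain,*

$$G-\langle G\rangle_\iota=\frac{dH}{dt}-e\,\partial_vH.\tag{A1}$$

*As a function of $\theta$, $H$ has $C^2$ norm at most $C_\sigma$ if $\iota\ge\sigma/2$, and Lipschitz constant at most $C_\sigma$ if $\iota\le-\sigma/2$.*

*Proof.* (a) For $\iota<0$, expand $G(-2\arctan\sqrt{|\iota|})$ at $0$. For $\iota>0$,

$$\langle G\rangle_\iota-G(0)=\frac{\sqrt\iota}\pi\int_0^\infty\frac{G(\theta)+G(-\theta)-2G(0)}{v^2+\iota}\,dv.$$

The numerator is $O(\min(1,v^2))$, which gives the bound. Dominated convergence and $dv/v^2=d\theta/(1-\cos\theta)$ give the expansion.

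(b) Define $H$ by $\partial_vH=(G-\langle G\rangle_\iota)/(v^2+\iota)$ and $\langle H\rangle_\iota=0$. For $\iota>0$ the derivative has integral zero, so $H$ is defined on the circle. Equation (A1) is the chain rule.

The values of $G$ at potentials $v$ and $v'$ differ by at most $\pi|v-v'|/\sqrt{1+v^2}$. For $\iota>0$, use this with $v'=0$, together with (a). For $\iota=-u^2$, use it with $v'=-u$, together with $|v-u|\ge c\sqrt{v^2+u^2}$ for $v\le u/2$. In both cases

$$|\partial_vH|\le C(1+v^2)^{-1/2}(v^2+|\iota|)^{-1/2}.$$

By Cauchy–Schwarz, the integral of the right side is at most $C|\iota|^{-1/4}$. Since $\partial_\theta=\frac12(1+v^2)\partial_v$, the same estimate gives the Lipschitz bound. The $C^2$ bound follows from $\partial_\theta H=(G-\langle G\rangle_\iota)/f(\theta,\iota)$. ∎

For $\iota=w^2>0$ we also use the uniform phase $\varphi=2\arctan(v/w)$, which satisfies

$$\dot\varphi=2w+\frac{2w\,e}{v^2+w^2}.\tag{A2}$$

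**Lemma A.2.** *Let $\sigma/2\le|\iota|\le\eta_{\max}+1$. Let $\dot\theta=f(\theta,\iota+e)$ and $\dot\vartheta=f(\vartheta,\iota)$, with $\theta(0)=\vartheta(0)$. If $\iota<0$, assume that both stay in $[-\pi,0]$. Then $|\theta(t)-\vartheta(t)|\le C_\sigma\int_0^t|e|$.*

*Proof.* For $\iota>0$, use (A2). For $\iota<0$, use $\partial_\theta f=(1-\iota)\sin\theta\le0$ on $[-\pi,0]$. ∎

## APPENDIX B: FLUCTUATIONS OF THE MEAN FIELDS

Throughout this appendix the solution is admissible. For fixed $\sigma>0$, put $X_\sigma=\{l:|\eta_l|\ge\sigma\}$, and take $a$ small depending on $\sigma$. By (7), the fraction of neurons with $|\eta_l|\le s$ is at most $Cs$ for $s\ge a$. Summing over dyadic ranges gives

$$\mathbb E_l\big[\mathbf 1_{Ka\le|\eta_l|\le s}\,|\eta_l|^{-1/2}\big]\le C\sqrt s.\tag{B1}$$

The first lemma is a mean-value estimate of large sieve type; compare Ref. [16]. It holds for arbitrary initial phases of the spiking neurons.

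**Lemma B.1.** *For $l\in X_\sigma$, let $\dot\vartheta_l=f(\vartheta_l,\hat\iota_l)$ and $\langle G_l\rangle_{\hat\iota_l}=0$. If $\eta_l>0$, assume $\|G_l\|_{C^2}\le C_\sigma$. If $\eta_l<0$, assume that $\vartheta_l(0)\in[-\pi,0]$ and that $G_l$ is $C_\sigma$-Lipschitz there. Then*

$$\int_0^T\big|\mathbb E_l[\mathbf 1_{X_\sigma}G_l(\vartheta_l(t))]\big|^2dt\le C_\sigma'.$$

*Proof.* The terms with $\eta_l<0$ decay exponentially, with constants depending only on $\sigma$.

For the other terms put $\omega_l=2\sqrt{\hat\iota_l}$. Fourier expansion in the uniform phase gives

$$G_l(\vartheta_l(t))=\sum_{n\ne0}b_{ln}e^{in\omega_lt},\qquad|b_{ln}|\le C_\sigma n^{-2}.$$

The map $\eta\mapsto\langle h\rangle_\eta$ is Lipschitz for $\eta\ge\sigma$, so $|\omega_l-\omega_m|\ge c|\eta_l-\eta_m|$ for small $a$. By (7), any frequency interval of length $1/T=a^2$ contains a fraction at most $C/T$ of the neurons. Restricting all sums to $\eta\ge\sigma$, we obtain

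$$\int_{\mathbb R}e^{-|t|/T}\big|\mathbb E_l[b_{ln}e^{in\omega_lt}]\big|^2dt\le\frac{C_\sigma}{n^4}\,\mathbb E_l\mathbb E_m\frac{2T}{1+T^2(\omega_l-\omega_m)^2}\le\frac{C_\sigma}{n^4}.$$

Sum over $n$ using the triangle inequality in $L^2$. ∎

Define

$$\|\phi\|=\sup_{t\ge t_0}\ a\int_t^{t+1/a}|\phi|.$$

Then $\int_t^{t'}|\phi|\le(t'-t+1/a)\|\phi\|$ for $t'\ge t\ge t_0$. We consider mean fields of the form

$$Y(t)=\mathbb E_l\big[c_l(t)\big(G(\theta_l(t))-\langle G\rangle_{\hat\iota_l}\big)\big],\qquad\|G\|_{C^2}\le C,\quad|c_l|\le C,\quad|\dot c_l|\le C\varepsilon.\tag{B2}$$

Two families are needed. Let $Y_k$ correspond to $G=P$ and $c_l=N\kappa_{kl}/((N-1)a)$. Let $Y^j$ correspond to $G=\Psi_j$ and $c_l=p_l$. Since $1/N\le a^3$,

$$\iota_k=y_k+aY_k+J_k,\tag{B3}$$

$$\varepsilon^{-1}\dot y_k=\eta_k-y_k+a\int\Phi_j(\theta_k(t-s_j))\big(\hat m_j+Y^j(t-s_j')\big)\mu(dj)+O(a^4).\tag{B4}$$

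**Lemma B.2.** *For each fixed $\sigma>0$, $\max_{k\in X_\sigma}\|\iota_k-\hat\iota_k\|=o(a)$.*

*Proof.* Consider a field (B2) on an interval of length $a^{-1/2}$ in $t\ge0$. Neurons outside $X_\sigma$ contribute $O(\sigma)$. For the others, freeze $c_l$ and replace $\theta_l$ by the motion with constant input $\hat\iota_l$. Since $|\iota_l-\hat\iota_l|\le Ka/2$, Lemma A.2 bounds the error by $C_\sigma a^{1/2}$.

By Lemma B.1 and Cauchy–Schwarz, the mean of $|Y|$ on this interval is at most $C\sigma+C_\sigma a^{1/4}$. As $\sigma$ is arbitrary, $|Y|$ has mean $o(1)$ on every interval of length $1/a$ in $t\ge0$. In particular, (B3) gives $\|\iota_k-y_k\|=o(a)$.

Now fix $\sigma$ and let $k\in X_\sigma$. By (A1) with $\iota=\eta_k$, the mean of $\Phi_j(\theta_k)$ on an interval of length $1/a$ is $\langle\Phi_j\rangle_{\eta_k}+O_\sigma(a)$. The delays and the initial history change such means by $O(a)$. Thus (B4) reads

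$$\varepsilon^{-1}\dot y_k=\hat\iota_k-y_k+\phi_k,$$

where $|\phi_k|\le Ca$ and $\phi_k$ has mean $o(a)$ on each interval of length $1/a$. The kernel $e^{-\varepsilon t}$ varies by a factor $1+O(\varepsilon/a)$ on such an interval. Variation of constants gives

$$|y_k(t)-\hat\iota_k|\le e^{-\varepsilon t}|y_k(0)-\hat\iota_k|+o(a).$$

For $t\ge t_0$ the first term is $O(a^2)$. ∎

The next lemma shows that the integrated fluctuations are bounded, and that they are appreciable only during a fraction $o(a)$ of the time. This is smaller than the fraction of time, of order $a$, that a bi-stable neuron spends spiking when it is switched on.

**Lemma B.3.** *For $t\ge t_0$, every field (B2) can be written as $Y=\dot{\mathcal H}+r$, with*

$$|\mathcal H|\le C,\qquad\|\mathcal H\|=o(1),\qquad\|r\|=o(a).$$

*For each fixed $\gamma>0$, the set where $|\mathcal H|>\gamma$ occupies a fraction $o(a)$ of every window.*

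*Proof.* Outside the core, $\hat\iota_l$ has the sign of $\eta_l$ and $|\hat\iota_l|\ge|\eta_l|/2$. By (12), $\theta_l$ stays in the domain of $H_l=H_{G,\hat\iota_l}$. Put

$$\mathcal H=\mathbb E_l\big[\mathbf 1_{|\eta_l|\ge Ka}\,c_lH_l(\theta_l)\big].$$

Lemma A.1 and (B1) give $|\mathcal H|\le C$. By (A1), the remainder $r=Y-\dot{\mathcal H}$ has three parts.

The terms containing $\dot c_l$ contribute $O(\varepsilon)$.

The terms $c_l(\iota_l-\hat\iota_l)\partial_vH_l$ contribute at most $Ca\sqrt\sigma$ from outside $X_\sigma$, by (B1). From inside $X_\sigma$ they contribute $o(a)$ in norm, by Lemma B.2. Since $\sigma$ is arbitrary, their total is $o(a)$.

The core contains a fraction $O(a)$ of the neurons. For each of them, apply (A1) to the function $\cos\theta$, with $\iota=a$ and $e=O(a)$. This gives $\|1-\cos\theta_l\|\le C\sqrt a$. Since $|G(\theta)-G(0)|\le C\sqrt{1-\cos\theta}$, Lemma A.1(a) and Cauchy–Schwarz give $\|G(\theta_l)-\langle G\rangle_{\hat\iota_l}\|\le Ca^{1/4}$. The core therefore contributes $O(a^{5/4})$. Altogether $\|r\|=o(a)$.

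Now fix $\gamma$. By (B1) we can choose $\sigma$ so that the neurons outside $X_\sigma$ contribute at most $\gamma/3$ to $|\mathcal H|$. Fix $L\ge1$ and consider an interval of length $L/a$. For $l\in X_\sigma$, freeze $c_l$ and replace $\theta_l$ by the motion with constant input $\hat\iota_l$. By Lemmas A.2 and B.2, this changes $\mathcal H$ by $o(1)$ uniformly on the interval.

Apply Lemma B.1 to the functions $c_lH_l$, and then Chebyshev's inequality. The subset of the interval where $|\mathcal H|>\gamma$ has measure at most $C_\gamma$ for small $a$, and $C_\gamma$ does not depend on $L$.

Taking $L=1$ gives $\|\mathcal H\|\le\gamma+o(1)$. For general $L$, the subset occupies a fraction at most $2C_\gamma a/L$ of a window. Since $\gamma$ and $L$ are arbitrary, both claims follow. ∎

## APPENDIX C: PROOF OF PROPOSITION 4

By Lemma B.3, write $Y_k=\dot{\mathcal H}_k+r_k$ and $Y^j=\dot{\mathcal H}^j+r^j$. The shifted potential $\tilde v=v_k-a\mathcal H_k$ has the same spike times as $v_k$. By (B3),

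$$\dot{\tilde v}=\tilde v^2+y_k+2a\mathcal H_k\tilde v+R,\qquad R=a^2\mathcal H_k^2+ar_k+J_k,\qquad\|R\|=o(a^2).\tag{C1}$$

*Part (i).* Suppose that $\tilde v$ crosses the strip $[\gamma a/4,\gamma a/2]$ upward in a time $\tau$, while $y_k\le-\gamma^2a^2/2$. Inside the strip,

$$\dot{\tilde v}\le-\gamma^2a^2/4+\gamma a^2|\mathcal H_k|+|R|.$$

The total increase is thus at most

$$-\gamma^2a^2\tau/4+o(a^2)(\tau+1/a)\le o(a).$$

This is less than the width $\gamma a/4$ of the strip, a contradiction.

*Averages and firing rate.* Assume the hypothesis of (iii), and write $y=y_k(t)$. A bar denotes the mean over $[t,t+T]$. Choose the reference input

$$\iota=\begin{cases}\gamma^2a^2,&|y|\le\gamma^2a^2,\\ y,&\text{otherwise.}\end{cases}$$

Write (C1) as $\dot{\tilde v}=\tilde v^2+\iota+e$. Since $y_k=y+O(a^4)$ on the window,

$$\frac{|e|}{\sqrt{\tilde v^2+|\iota|}}\le2a|\mathcal H_k|+\frac{|y-\iota|+Ca^4+|R|}{\gamma a}.\tag{C2}$$

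The mean of the right side is $O(\gamma a)$, and it is $o(a)$ if $\iota=y$.

If $\iota>0$, then (A2) and (C2) show that the uniform phase of $\tilde v$ advances at mean rate $2\sqrt\iota+O(\gamma a)$. If $\iota<0$, there is no spike after time $t$ in the window. This proves (11) with error $O(\gamma a)$.

When $y\ge\gamma^2a^2$, the phase advances by at least $(2\gamma a-o(a))T>2\pi$. This proves (ii).

If $\iota<0$, then $\tilde v\le\gamma a/2\le\frac12\sqrt{|\iota|}$. So in every case (A1) applies to $\tilde v$. Its boundary term contributes $O(|\iota|^{-1/4}/T)=o(a)$ to the mean, and its error term is controlled by (C2). Replacing $\tilde v$ by $v_k$ changes $G$ by at most $Ca|\mathcal H_k|$. Replacing $\iota$ by $y$ changes $\langle G\rangle$ by $O(\gamma a)$, by Lemma A.1(a). Hence

$$\overline{G(\theta_k)}=\langle G\rangle_y+O(\gamma a)\qquad\text{for }\|G\|_{C^2}\le1.\tag{C3}$$

We have $|\dot\theta_k|\le1-\cos\theta_k+2|y|+Ca$. Applying (C3) to $\cos\theta$ gives

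$$\overline{|\dot\theta_k|}\le C\big(a+\sqrt{|y|}\big).\tag{C4}$$

*Drift of the slow variable.* Average (B4) over the window. Discarding its first $s_0$ time units changes the mean of a bounded function by $O(a^2)$, and ensures that all delayed arguments lie in $[t,t+T]$.

By (C3), the terms containing $\hat m_j$ contribute $a\langle\hat h\rangle_y+O(\gamma a^2)$. The terms containing $r^j$ contribute $o(a^2)$. In the terms containing $\dot{\mathcal H}^j$ we integrate by parts:

$$\Big|\overline{\Phi_j(\theta_k(\cdot-s_j))\,\dot{\mathcal H}^j(\cdot-s_j')}\Big|\le\frac CT+\overline{|\dot\theta_k(\cdot-s_j)|\,|\mathcal H^j(\cdot-s_j')|}.$$

The times when $|\mathcal H^j|\le\gamma$ contribute at most $C\gamma(a+\sqrt{|y|})$, by (C4). The remaining times contribute $o(a)$, by Lemma B.3 and the boundedness of $\dot\theta_k$ and $\mathcal H^j$.

These bounds are uniform in $j$. Integrating against $\mu$ gives

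$$\frac{y_k(t+T)-y_k(t)}{\varepsilon T}=\eta_k+a\langle\hat h\rangle_y-y+O\Big(\gamma a\big(a+\sqrt{|y|}\big)\Big).$$

This completes the proof of (iii). ∎
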